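# Diversity and Decoy Geometry in Greedy Linear Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine when greedy least squares learns the optimal policy in a $K$-armed linear contextual bandit with arm-specific coefficients and Gaussian noise. Contexts may be discrete, continuous or mixed, and may include an intercept. For almost every instance, the regret along a sample path is either linear or at most $(\log n)^{1+o(1)}$. Linear regret has positive probability exactly when the instance has a *decoy*, a suboptimal configuration that its own data cannot refute, even after perturbation. It follows that greedy learns almost every instance if and only if almost every linear policy gives each arm a nonsingular design. With an intercept and continuous covariates of convex support, this condition is $K\le\ell+1$, where $\ell$ is the dimension of the largest affine subspace in the support. The main step shows that the limit of the estimates, averaged over instances, has a density.

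## 1 Introduction

A contextual bandit algorithm observes a context, chooses an arm, and sees the reward of that arm alone. The simplest such algorithm fits one regression per arm and plays the largest prediction. This greedy policy is attractive when experimentation is costly, and it performs well in benchmarks [4]. It can also discard a good arm forever. For two arms, Bastani, Bayati and Khosravi [3] rule this out under *covariate diversity*: for some $\lambda_0>0$,

$$
\mathbb E\big[XX^\top\mathbf 1\{u^\top X\ge0\}\big]\succeq\lambda_0I_d\quad\text{for every }u. \tag{1}
$$

Every regression with an intercept violates (1). Without it, or with more than two arms, they prove success only with positive probability. An exact criterion is known for finite reward classes [15], but has been missing for the linear model itself.

We therefore ask: *for which context distributions, and which instances, does greedy least squares learn the optimal policy with probability one?* For two arms, the answer for distributions is that the matrix in (1) must be nonsingular for *almost every* $u$. No uniform bound is needed, and the condition extends to any number of arms.

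The exceptional directions are the difficulty. Consider an intercept and one Gaussian covariate. If the two fitted lines are parallel, the lower arm is never played again. Parallel lines form a null set, but learning slows down as the estimates approach this set, so they might converge to it. Convergence to a single uninformative belief does occur in myopic pricing [8]. We prove that it does not occur here.

The paper makes three contributions. First, we show that the limit of the greedy estimates avoids any prescribed null set, for almost every instance. Second, we obtain necessary and sufficient conditions for learning, both for instances and for distributions, with nearly logarithmic pathwise regret when they hold. Third, we make these conditions explicit. For example, one Gaussian covariate suffices for two arms, however many bounded covariates accompany it, but does not suffice for three.

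**Notation.** We write $[K]=\{1,\dots,K\}$, $\|\cdot\|$ for the Euclidean and operator norms, and $\Phi$ for the standard normal distribution function. A *configuration* is a tuple $\theta=(\theta_1,\dots,\theta_K)\in\mathbb R^{Kd}$, and $m_\theta(x)=\max_a\theta_a^\top x$. Balls of configurations use the norm $\max_a\|\theta_a\|$, and "almost every" configuration refers to Lebesgue measure. A cone is a set invariant under multiplication by positive scalars.

## 2 Setup and Related Work

There are $K\ge2$ arms and an unknown configuration $\beta$. In round $t$ the learner sees $X_t\in\mathbb R^d$, chooses $A_t\in[K]$, and receives $Y_t=\beta_{A_t}^\top X_t+\varepsilon_t$. We write $\mathbb P_\beta$ for the law of the process and define the regret by

$$
R_n=\sum_{t=1}^n\big\{m_\beta(X_t)-\beta_{A_t}^\top X_t\big\}.
$$

> **Algorithm 1 (Greedy least squares).** Start from matrices $V_{a,0}\succ0$ and estimates $\hat\beta_{a,0}$. For $t=1,2,\dots$:
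>
> 1. Play the smallest index $A_t$ that maximizes $\hat\beta_{a,t-1}^\top X_t$.
> 2. For $a=A_t$, set $V_{a,t}=V_{a,t-1}+X_tX_t^\top$ and $\hat\beta_{a,t}=V_{a,t}^{-1}(V_{a,t-1}\hat\beta_{a,t-1}+X_tY_t)$.
> 3. Leave the other arms unchanged.

The following assumptions are in force throughout.

**Assumption 1 (Contexts).** The $X_t$ are i.i.d. with law $\mu$, with $\mathbb E\|X\|^2<\infty$ and $\mathbb E XX^\top\succ0$. There is $c_0>0$ such that $\mathbb P(X\in C,\ \|X\|\ge c_0)\ge c_0\,\mathbb P(X\in C)$ for every Borel cone $C$.

The last condition excludes directions that appear only with vanishing norm, and it implies $X\ne0$ almost surely. It holds for every law with an intercept. It also holds for every bounded density that is bounded below near the origin.

**Assumption 2 (Noise).** The $\varepsilon_t$ are i.i.d. $N(0,\sigma^2)$ with $\sigma>0$, independent of the contexts.

**Assumption 3 (Initialization).** The initial state $(V_0,\hat\beta_0)$ is independent of $(X_t,\varepsilon_t)_{t\ge1}$. The law of $V_0$ does not depend on $\beta$. Given $V_0$, the configuration $\hat\beta_0$ has a positive continuous density, which may depend measurably on $\beta$.

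This covers ordinary least squares and ridge regression after a round-robin warm start of any fixed length, extended until every design is nonsingular. It also covers a Gaussian initial guess with no forced pulls.

**Related work.** Woodroofe [17] showed that covariates can make a myopic rule asymptotically optimal in a one-armed problem. For the two-armed linear model, Goldenshluger and Zeevi [7] obtain logarithmic regret using forced sampling. Sufficient conditions for greedy learning include covariate diversity [3], perturbed arm-specific contexts [10], and local anti-concentration with a shared parameter [11]. These papers give finite-time bounds under their conditions, whereas we give asymptotic bounds under a condition that is also necessary.

The closest characterization is due to Slivkins, Xu and Zuo [15], from whom we take the word *decoy*. Their criterion is exact when the contexts, arms and reward functions are finite in number. For infinite classes they give a partial criterion, for non-contextual bandits and subject to a margin.

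That limiting beliefs must agree with the data they generate is classical [5, 6], as is the possible inconsistency of greedy least squares [14]. Our task is to decide which of these beliefs are actually reached. We use the Bayesian embedding of least squares developed by Sternby [16] and Kumar [13].

## 3 Identification in the Limit

For a Borel set $B$, let $\operatorname{span}_\mu(B)$ be the range of $\mathbb E[XX^\top\mathbf 1\{X\in B\}]$. This is the smallest subspace containing $\mu$-almost all of $B$. Let $\mathcal L$ be the family of all such subspaces. A configuration $\theta$ gives arm $a$ the cell and span

$$
\Gamma_a(\theta)=\{x:\theta_a^\top x>\theta_c^\top x\ \text{ for all }c\ne a\},\qquad
L_a(\theta)=\operatorname{span}_\mu\big(\Gamma_a(\theta)\big).
$$

We call $\theta$ *self-confirming* for $\beta$ if $\theta_a-\beta_a\perp L_a(\theta)$ for every $a$. We call $\theta$ *regular* if there is $\eta>0$ such that, for every $a$,

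$$
\theta_a^\top x\le m_\theta(x)-\eta\|x\|\quad\text{for $\mu$-almost every }x\notin L_a(\theta). \tag{2}
$$

Regularity does not involve $\beta$. It ensures that small perturbations reveal no new direction to any arm.

**Lemma 1 (Regular configurations).** *The family $\mathcal L$ is countable, and almost every configuration is regular. If $\theta$ is regular with spans $L_a$, there are an open ball $O$ centered at $\theta$ and Borel sets $P_a$ with $\operatorname{span}_\mu(P_a)=L_a$ such that:*

1. *every $\theta'\in O$ is regular with the same spans;*
2. *outside a single $\mu$-null set, for all $\theta'\in O$ and all $a$,*

$$
x\in P_a\ \Rightarrow\ x\in\Gamma_a(\theta'),\qquad
\theta_a'^\top x=m_{\theta'}(x)\ \Rightarrow\ x\in L_a. \tag{3}
$$

**Bayesian embedding.** Define an auxiliary law $\mathbb Q$ as follows. Draw $V_0$ from its given law and, independently, $\hat\beta_0\sim N(0,I_{Kd})$. Draw $\beta_a\sim N(\hat\beta_{a,0},\sigma^2V_{a,0}^{-1})$ independently across arms, and then run Algorithm 1.

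The variables $V_0$ and $(X_t,\varepsilon_t)_{t\geq 1}$ have the same law under $\mathbb Q$ as under each $\mathbb P_\beta$. Given them, $(\beta,\hat\beta_0)$ has a positive density under both $\mathbb Q$ and $d\beta\otimes\mathbb P_\beta$. Hence *an event is $\mathbb Q$-null if and only if it is $\mathbb P_\beta$-null for almost every $\beta$.*

Let $\mathcal H_t$ be generated by the initial state and $(X_s,Y_s)_{s\le t}$, and put $\Sigma_{a,t}=\sigma^2V_{a,t}^{-1}$.

**Lemma 2 (Limiting posterior).** *Under $\mathbb Q$, the limits $\hat\beta_{a,\infty}$ and $\Sigma_{a,\infty}$ exist almost surely, and $\beta_a\mid\mathcal H_\infty\sim N(\hat\beta_{a,\infty},\Sigma_{a,\infty})$. Write $N_a=\ker\Sigma_{a,\infty}$. Almost surely, $\hat\beta_{a,\infty}-\beta_a\perp N_a$ and*

$$
\sum_{t:A_t=a}X_t^\top\Sigma_{a,\infty}X_t\le\sigma^2d. \tag{4}
$$

*Moreover, every $x\in\operatorname{supp}\mu$ lies in $N_a$ for some maximizer $a$ of $\hat\beta_{a,\infty}^\top x$.*

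The subspace $N_a$ consists of the directions in which arm $a$ is learned. Lemma 2 still allows an arm to be pulled infinitely often in directions that it never learns, with ever smaller effect. The next result excludes this.

**Proposition 3 (Finitely many unlearned pulls).** *Under $\mathbb Q$, almost surely, each arm $a$ is pulled only finitely often at contexts outside $\operatorname{span}_\mu(N_a)$.*

At each pull, there is a fixed posterior probability that the chosen arm is underestimated by a standard deviation while all its rivals are overestimated. If the arm nevertheless loses that context in the limit, this error is never corrected. Inequality (4) bounds the total uncorrected error, and so limits the information that such pulls can carry. Related constant-probability arguments appear in Thompson sampling [1] and in Jeulin's lemma [9].

**Theorem 4 (The limit has a density).** *Under $\mathbb Q$, the law of $\hat\beta_\infty$ is absolutely continuous on $\mathbb R^{Kd}$. Consequently, for almost every $\beta$, the estimates converge $\mathbb P_\beta$-almost surely to a regular self-confirming configuration.*

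Thus fragile configurations, such as the parallel lines of Section 1, are not limits. The proofs for this section are in Appendix A.

## 4 Decoy Geometry and Generic Diversity

Suppose that $\theta$ is regular and self-confirming. For almost every $x$, each maximizing arm has $x\in L_a(\theta)$, so its true mean is $m_\theta(x)$. In particular $m_\theta\le m_\beta$ almost everywhere, and the policy of $\theta$ loses

$$
\Delta(\theta)=\mathbb E\{m_\beta(X)-m_\theta(X)\}
$$

per round. A *decoy* for $\beta$ is a regular self-confirming configuration with $\Delta(\theta)>0$.

We call $\mu$ *generically diverse* for $K$ arms if

$$
\mathbb E\big[XX^\top\mathbf 1\{X\in\Gamma_a(\theta)\}\big]\succ0
\quad\text{for every $a$ and almost every }\theta. \tag{5}
$$

**Proposition 5 (Deficient cells produce decoys).** *If (5) fails, then every $\beta$ in some nonempty open set has a decoy.*

For continuous contexts, decoys can be read from the true decision boundaries. Let $\mathcal S$ be the support of $X/\|X\|$. Let $T_b$ be the subspace on which the values $\beta_a^\top x$, $a\ne b$, all coincide. For two arms, $T_b=\mathbb R^d$.

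**Proposition 6 (Tie criterion).** *Suppose that every proper linear subspace is $\mu$-null and that the $\beta_a$ are distinct. Then $\beta$ has no decoy if and only if*

$$
0\in\operatorname{conv}(\mathcal S\cap T_b)
$$

*for every arm $b$ that is optimal with positive probability.*

On $T_b$, the rivals of $b$ behave as a single arm. The criterion asks that the context directions in this two-arm problem not lie in an open half-space.

**Corollary 7 (Counting arms).** *Suppose that every proper linear subspace is $\mu$-null and that the closed cone $\mathcal C$ generated by $\operatorname{supp}\mu$ is convex. Let $\ell=\dim(\mathcal C\cap-\mathcal C)$. If $K\le\ell+1$, almost no $\beta$ has a decoy. If $K\ge\ell+2$, almost every $\beta$ has one.*

The proofs are in Appendix B. We next show that these geometric conditions decide the regret.

## 5 Regret Guarantees

Theorem 4 restricts the possible limits. Conversely, every configuration that it allows can trap the algorithm.

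**Proposition 8 (Localization).** *Fix any $\beta$. Let $\theta$ be regular and self-confirming, and let $O$ be its ball from Lemma 1. With positive $\mathbb P_\beta$-probability, $\hat\beta_t\in O$ for all $t$ and $\liminf_nR_n/n\ge\Delta(\theta)$.*

**From estimation error to regret.** Near a regular limit, each arm is estimated at the parametric rate on its span. Mistakes occur only near a boundary, where the reward gap is small, so regret is quadratic in the estimation error, as in [2, 3, 7]. Averaging over $\beta$ lets us make this step without a margin assumption.

**Proposition 9 (Pathwise dichotomy).** *For almost every $\beta$, $\mathbb P_\beta$-almost surely, $R_n/n\to\Delta(\hat\beta_\infty)$. On the event that this limit is zero,*

$$
R_n=o\big(\log n\,(\log\log n)^4\big). \tag{6}
$$

These results combine to give the characterization.

**Theorem 10 (When greedy learns).** *Under Assumptions 1–3, the following hold.*

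**(a)** *For almost every $\beta$ without a decoy, (6) holds almost surely and $\mathbb E R_n=o(n)$. For every $\beta$ with a decoy, the regret is linear with positive probability and $\mathbb ER_n=\Omega(n)$.*

**(b)** *If $\mu$ is generically diverse, then for almost every $\beta$, almost surely, $\hat\beta_t\to\beta$ and (6) holds. Otherwise, the regret is linear with positive probability for every $\beta$ in a nonempty open set.*

Neither criterion involves the noise level or the length of the warm start. The proofs are in Appendix C.

## 6 Illustrations

**Common context distributions.** In the following examples, the listed condition is necessary and sufficient for greedy to learn almost every instance.

| Context $X$ | Condition |
|---|---|
| $(1,Z)$, with $Z$ uniform on a box or log-normal | never holds |
| $(1,Z)$, with $Z$ a nondegenerate Gaussian in $\mathbb R^p$ | $K\le p+1$ |
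| Gaussian in $\mathbb R^d$, possibly truncated to a ball about $0$ | $K\le d+1$ |
| $(W,Z)$, with $W$ bounded and containing an intercept, and $Z\mid W$ of positive density on $\mathbb R^\ell$ | $K\le\ell+1$ |
| uniform on $\{\pm1\}^d$ | $K=2$ |

The first three rows follow from Corollary 7. When $X=(1,Z)$ and $Z$ has convex support, its $\ell$ is the dimension of the largest affine subspace in $\operatorname{supp}Z$. The third row agrees with the five-arm simulations of [3], in which greedy does poorly for $d=3$ and well for $d=7$.

The fourth row allows categorical covariates. If $K\le\ell+1$, the $Z$-slopes of almost every configuration are affinely independent. Every cell then has a nonempty open slice at every value of $W$, which gives (5). If $K\ge\ell+2$, put one slope in the interior of the convex hull of the others and make its intercept very negative. That cell is null on an open set of configurations.

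In the last row, symmetry gives (5) for two arms. For $K\ge3$, choose $\theta_1,\theta_2$ with no ties on the cube. Any $\theta_3$ near their midpoint has a null cell.

**Expected regret with an intercept.** The bound (6) cannot in general hold in expectation.

**Proposition 11 (Long delays).** *Let $X=(1,Z)$ with $Z\in\mathbb R^p$ and $\mathbb E\|Z\|^3<\infty$. Choose $q_n\ge1$ with $\mathbb P(\|Z\|>q_n)\le1/(4n)$. If the $\beta_a$ are not all equal, there is $c>0$ such that*

$$
\mathbb ER_n\ge c\,n\,q_n^{-p(K-1)}\quad\text{for all large }n.
$$

For two arms, an intercept and $p\ge1$ Gaussian covariates, almost every instance therefore has nearly logarithmic regret almost surely, yet $\mathbb ER_n\ge cn/(\log n)^{p/2}$. Rare, prolonged underestimation also drives the lower bound in the hiring model of [12].

## 7 Conclusion

Greedy least squares learns almost every linear instance exactly when the contexts are generically diverse. For almost every individual instance, it can fail exactly when a decoy exists. Both statements rest on the absolute continuity of the limiting estimates.

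The positive results are asymptotic, use Gaussian noise, and omit a null set of instances that the proof does not identify. We also do not prove an upper bound matching Proposition 11. Extending the characterization to other noise laws, and to parameters shared across arms, remains open.

## Appendix A. Proofs for identification

Write $S_{a,t}=\sum_{s\le t:A_s=a}X_s\varepsilon_s$. The update rule gives

$$
V_{a,t}(\hat\beta_{a,t}-\beta_a)=V_{a,0}(\hat\beta_{a,0}-\beta_a)+S_{a,t}. \tag{7}
$$

**Lemma 12 (Tangency is a null event).** *Let $B$ be a nonempty compact subset of the unit sphere, and let $f$ be continuous on $B$. Then $\{u:\max_{y\in B}(u^\top y-f(y))=0\}$ is Lebesgue-null.*

*Proof.* The set $D$ on which the maximum is at most zero is convex. If the maximum at $u$ equals zero and is attained at $y$, then $u+sy\notin D$ for every $s>0$. Hence $u\in\partial D$, and the boundary of a convex set is null. ∎

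### A.1 Proof of Lemma 1

Let $L\in\mathcal L$ have dimension $k\ge1$. For every proper subspace $L'\subset L$ we have $\mu(L\setminus L')>0$. Drawing contexts one at a time therefore gives $\mathbb P(\operatorname{span}(X_1,\dots,X_k)=L)>0$. These events are disjoint for distinct $L$ of dimension $k$, so $\mathcal L$ is countable.

For a proper subspace $L\in\mathcal L$, let $\mathcal S^L$ be the support of $X/\|X\|$ given $X\notin L$. Set

$$
\psi_{a,L}(\theta)=\max_{y\in\mathcal S^L}\Big\{\theta_a^\top y-\max_{c\ne a}\theta_c^\top y\Big\}.
$$

By Lemma 12, Fubini's theorem and countability, almost every $\theta$ has $\psi_{a,L}(\theta)\ne0$ for all $a$ and $L$. If $L=L_a(\theta)$, the open cone $\Gamma_a(\theta)$ has no mass outside $L$, so $\psi_{a,L}(\theta)\le0$. The inequality is then strict, which gives (2). When $L_a(\theta)=\mathbb R^d$, condition (2) is vacuous.

Now let $\theta$ be regular, and put

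$$
P_a=\{x:\theta_a^\top x>\theta_c^\top x+\eta\|x\|\ \text{ for all }c\ne a\}.
$$

These sets increase to $\Gamma_a(\theta)$ as $\eta\downarrow0$. For small $\eta$, therefore, (2) holds and $\operatorname{span}_\mu(P_a)=L_a$. Let $O$ have radius $\eta/4$. For $\theta'\in O$ we have $P_a\subset\Gamma_a(\theta')$. Wherever (2) holds, we also have $\theta_a'^\top x\le m_{\theta'}(x)-\eta\|x\|/2$. These two facts give (3), the equality of the spans, and the regularity of $\theta'$. ∎

### A.2 Proof of Lemma 2

By Gaussian conjugacy, given $\mathcal H_t$ the $\beta_a$ are independent with laws $N(\hat\beta_{a,t},\Sigma_{a,t})$. The same holds given $(\mathcal H_t,X_{t+1})$.

The matrices $\Sigma_{a,t}$ decrease, so they converge. Given $\mathcal H_0$, the process $\hat\beta_{a,t}$ is an $L^2$-bounded martingale, so it converges too. Martingale convergence of the conditional characteristic functions identifies the law of $\beta_a$ given $\mathcal H_\infty$. This law is carried by $\hat\beta_{a,\infty}+N_a^\perp$.

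For every $n$,

$$
\sum_{t\le n:A_t=a}X_t^\top\Sigma_{a,\infty}X_t
=\operatorname{tr}\{\Sigma_{a,\infty}(V_{a,n}-V_{a,0})\}
\le\operatorname{tr}(\Sigma_{a,n}V_{a,n})=\sigma^2d,
$$

which proves (4).

Almost surely, every open set of positive mass is visited infinitely often. For each $x\in\operatorname{supp}\mu$, we can thus choose $t_k\to\infty$ with $X_{t_k}\to x$ and with $A_{t_k}=a$ constant. Passing to the limit in the greedy rule shows that $a$ maximizes $\hat\beta_{a,\infty}^\top x$. The terms of the series (4) tend to zero, so $x\in N_a$. ∎

### A.3 Proof of Proposition 3

Fix $M_1,\dots,M_K\in\mathcal L$ and let

$$
E=\{\operatorname{span}_\mu(N_a)=M_a\text{ for all }a\}.
$$

Since $\operatorname{span}_\mu(N_a)$ is the largest member of $\mathcal L$ contained in $N_a$, we have $E\in\mathcal H_\infty$. There are countably many such events, so it suffices to work on one.

Fix an arm $b$ with $M_b\ne\mathbb R^d$ and set $J_t=\mathbf 1\{A_t=b,\ X_t\notin M_b\}$. We must show that $\sum_tJ_t<\infty$ almost surely on $E$.

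**Step 1: The limiting envelope.** Let $I(x)=\{a:x\in M_a\}$. For each $I\subset[K]$ with $\mathbb P(I(X)=I)>0$, let $\mathcal S_I$ be the support of $X/\|X\|$ given $I(X)=I$. These are deterministic compact sets. Almost surely, $X_t/\|X_t\|\in\mathcal S_{I(X_t)}$ for all $t$.

On $E$ we have $M_a\subset N_a$ and $\mu(N_a\setminus M_a)=0$. By Lemma 2, for $\mu$-almost every $x$, the set $I(x)$ contains a maximizer of $\hat\beta_{a,\infty}^\top x$, and every arm in $I(x)$ is predicted correctly at $x$. Each $I$ above is therefore nonempty. By continuity and homogeneity,

$$
m_{\hat\beta_\infty}(y)=\max_{a\in I}\beta_a^\top y\qquad\text{for all }y\in\mathcal S_I. \tag{8}
$$

**Step 2: Summability of posterior variances.** Let $\mathcal G_t=\sigma(\mathcal H_{t-1},X_t)$ and $s_t=(X_t^\top\Sigma_{b,t-1}X_t)^{1/2}$. Define

$$
D_t=\big\{(\beta_b-\hat\beta_{b,t-1})^\top X_t\ge s_t\big\}\cap\bigcap_{a\ne b}\big\{(\beta_a-\hat\beta_{a,t-1})^\top X_t\le0\big\}.
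$$

The posteriors are independent nondegenerate Gaussians, so

$$
\mathbb Q(D_t\mid\mathcal G_t)=\pi_K:=2^{1-K}\Phi(-1).
$$

On $E\cap D_t\cap\{J_t=1\}$ we have $b\notin I(X_t)$. Equation (8), the definition of $D_t$ and the greedy rule then give

$$
\hat\beta_{b,\infty}^\top X_t
\le\max_{a\ne b}\beta_a^\top X_t
\le\max_{a\ne b}\hat\beta_{a,t-1}^\top X_t
\le\hat\beta_{b,t-1}^\top X_t
\le\beta_b^\top X_t-s_t.
$$

Thus $s_t^2\le\{(\beta_b-\hat\beta_{b,\infty})^\top X_t\}^2$ on this event. Summing over $t$ and taking expectations,

$$
\mathbb E_{\mathbb Q}\sum_tJ_ts_t^2\,\mathbb Q(E\cap D_t\mid\mathcal G_t)
\le\mathbb E_{\mathbb Q}\sum_{t:A_t=b}\{(\beta_b-\hat\beta_{b,\infty})^\top X_t\}^2
\le\sigma^2d.
$$

The last inequality follows by conditioning on $\mathcal H_\infty$ and applying (4). The series on the left is therefore finite almost surely. By Lévy's zero–one law, on $E$,

$$
\mathbb Q(E\cap D_t\mid\mathcal G_t)\ge\pi_K-\mathbb Q(E^c\mid\mathcal G_t)\longrightarrow\pi_K.
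$$

Hence $\sum_tJ_ts_t^2<\infty$ almost surely on $E$.

**Step 3: Summability of distances.** Let the columns of $U$ be an orthonormal basis of $M_b^\perp$. Put $z_t=U^\top X_t$ and $W_t=U^\top V_{b,t}U$, so that $W_t=W_{t-1}+J_tz_tz_t^\top$. In the identity

$$
x^\top V^{-1}x=\max_v\,(2v^\top x-v^\top Vv),
$$

restrict $v$ to the range of $U$. This gives $z_t^\top W_{t-1}^{-1}z_t\le s_t^2/\sigma^2$. Therefore

$$
\log\frac{\det W_n}{\det W_0}
=\sum_{t\le n}J_t\log\big(1+z_t^\top W_{t-1}^{-1}z_t\big)
\le\sigma^{-2}\sum_tJ_ts_t^2.
$$

Since $W_n\succeq W_0\succ0$, a bounded determinant implies a bounded trace. Thus, almost surely on $E$,

$$
\sum_tJ_t\operatorname{dist}(X_t,M_b)^2<\infty. \tag{9}
$$

**Step 4: Excluding accumulation on $M_b$.** Suppose that $E$ occurs and $\sum_tJ_t=\infty$. Given $\mathcal H_{t-1}$, the event $J_t=1$ says that $X_t$ lies in a certain cone. Assumption 1 gives

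$$
\mathbb Q(J_t=1,\ \|X_t\|\ge c_0\mid\mathcal H_{t-1})\ge c_0\,\mathbb Q(J_t=1\mid\mathcal H_{t-1}).
$$

By the conditional Borel–Cantelli lemma, applied to both sequences, infinitely many rounds have $J_t=1$ and $\|X_t\|\ge c_0$.

Along a subsequence of these rounds, $I(X_t)$ equals a fixed set $I$ with $b\notin I$, and $X_t/\|X_t\|$ converges to some $y$. By (9), $y\in\mathcal S_I\cap M_b$. Also $y\in M_a$ for every $a\in I$, because subspaces are closed. Arm $b$ and all arms in $I$ are therefore predicted correctly at $y$ in the limit. The greedy rule gives $\beta_b^\top y\ge\max_{a\in I}\beta_a^\top y$.

On the other hand, (8) gives the reverse inequality throughout $\mathcal S_I\cap M_b$. Hence

$$
\max_{y\in\mathcal S_I\cap M_b}\Big\{\beta_b^\top y-\max_{a\in I}\beta_a^\top y\Big\}=0.
$$

The compact set here is deterministic, and $\beta$ has a density under $\mathbb Q$. Lemma 12, applied to $\beta_b$ with the other arms fixed, shows that this equality has probability zero. A union over $I$ completes the proof. ∎

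### A.4 Proof of Theorem 4

Fix subspaces $M_a\in\mathcal L$ and finite sets $F_a\subset\mathbb N$. Let the columns of $U_a$ be an orthonormal basis of $M_a^\perp$. On the whole probability space, define $\bar V_a=V_{a,0}+\sum_{t\in F_a}X_tX_t^\top$ and

$$
\Theta_a=\beta_a+U_a(U_a^\top\bar V_aU_a)^{-1}U_a^\top\Big\{V_{a,0}(\hat\beta_{a,0}-\beta_a)+\sum_{t\in F_a}X_t\varepsilon_t\Big\}.
$$

If $M_a=\mathbb R^d$, this means $\Theta_a=\beta_a$. Condition on $V_0$, on $\hat\beta_0-\beta$, and on all $(X_t,\varepsilon_t)$. Then $\beta$ still has a density, and $\Theta$ is a fixed translate of $\beta$. So $\Theta$ has a density.

Consider the event that, for every $a$, we have $\operatorname{span}_\mu(N_a)=M_a$ and $F_a$ is exactly the set of pulls of $a$ outside $M_a$. The matrix $U_a^\top$ annihilates the contexts of all other pulls of $a$. Multiplying (7) by $U_a^\top$ and letting $t\to\infty$ gives

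$$
U_a^\top\bar V_a(\hat\beta_{a,\infty}-\beta_a)=U_a^\top\Big\{V_{a,0}(\hat\beta_{a,0}-\beta_a)+\sum_{t\in F_a}X_t\varepsilon_t\Big\}.
$$

By Lemma 2, $\hat\beta_{a,\infty}-\beta_a$ lies in the range of $U_a$. Hence $\hat\beta_\infty=\Theta$ on this event.

By Proposition 3, countably many such events cover the space up to a null set. Each corresponding $\Theta$ almost surely avoids a given Lebesgue-null set, so $\hat\beta_\infty$ does too. This proves absolute continuity.

Lemma 1 now shows that $\hat\beta_\infty$ is regular almost surely. By Lemma 2, $\Gamma_a(\hat\beta_\infty)\cap\operatorname{supp}\mu\subset N_a$. Thus $L_a(\hat\beta_\infty)\subset N_a$, and the limit is self-confirming. These conclusions transfer from $\mathbb Q$ to $\mathbb P_\beta$ for almost every $\beta$. ∎

## Appendix B. Proofs for decoy geometry

### B.1 Proof of Proposition 5

If (5) fails, Lemma 1 provides a regular $\theta$ and an arm $b$ with $L_b(\theta)\ne\mathbb R^d$. Since $\mathbb EXX^\top\succ0$, there is $w\perp L_b(\theta)$ with $\mathbb P(w^\top X>0)>0$. Scale $w$ so that $(\theta_b+w)^\top X>m_\theta(X)$ with positive probability.

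For $\theta'\in O$, obtain $\beta'$ by adding $w$ to arm $b$. The spans are constant on $O$, so $\theta'$ is regular and self-confirming for $\beta'$. Its loss $\mathbb E(m_{\beta'}-m_{\theta'})$ is continuous in $\theta'$. At $\theta'=\theta$, the integrand is nonnegative almost everywhere and positive with positive probability. The loss is therefore positive on a neighborhood of $\theta$, whose translate is the required open set. ∎

### B.2 Proof of Proposition 6

Here $\mathcal L=\{\{0\},\mathbb R^d\}$, and ties between true means have probability zero.

Let $\theta$ be a decoy, and let $F=\{a:L_a(\theta)=\mathbb R^d\}$. Then $\theta_a=\beta_a$ for $a\in F$. By (2) and continuity, every $b\notin F$ satisfies

$$
\theta_b^\top y\le\max_{a\in F}\beta_a^\top y-\eta\qquad\text{for all }y\in\mathcal S.
$$

Since $\Delta(\theta)>0$, some $b\notin F$ is optimal with positive probability. For any $a\in F$, we have $(\theta_b-\beta_a)^\top y\le-\eta$ on $\mathcal S\cap T_b$. So $0\notin\operatorname{conv}(\mathcal S\cap T_b)$.

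Conversely, suppose that $b$ is optimal with positive probability and $0\notin\operatorname{conv}(\mathcal S\cap T_b)$. Choose $v$ with $v^\top y<0$ on this compact, possibly empty, set. Let $\bar\beta$ be the average of the $\beta_a$ with $a\ne b$. The function

$$
g(y)=\max_{a\ne b}\beta_a^\top y-\bar\beta^\top y
$$

is nonnegative and vanishes exactly on $T_b$. It is therefore bounded away from zero on $\mathcal S\cap\{v^\top y\ge0\}$. For small $s>0$, the vector $w=\bar\beta+sv$ satisfies $w^\top y<\max_{a\ne b}\beta_a^\top y$ throughout $\mathcal S$. Compactness makes the gap uniform.

Let $F$ consist of the arms that are best among $[K]\setminus\{b\}$ with positive probability. The maxima of the true means over $F$ and over $[K]\setminus\{b\}$ agree almost everywhere, and hence on $\mathcal S$. Set $\theta_a=\beta_a$ for $a\in F$ and $\theta_a=w$ otherwise. The spans are $\mathbb R^d$ on $F$ and $\{0\}$ elsewhere, so $\theta$ is regular and self-confirming. It never plays $b$, so $\Delta(\theta)>0$. ∎

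### B.3 Proof of Corollary 7

The set $\mathcal S$ consists of the unit vectors in $\mathcal C$. Since $\mathcal C\cap T_b$ is a convex cone, $0\in\operatorname{conv}(\mathcal S\cap T_b)$ exactly when this cone contains a line. With $\Lambda=\mathcal C\cap-\mathcal C$, this means $\Lambda\cap T_b\ne\{0\}$.

The subspace $T_b$ is defined by $K-2$ linear equations. For almost every $\beta$, their restriction to $\Lambda$ has rank $\min(K-2,\ell)$, for every $b$. Thus $\Lambda\cap T_b\ne\{0\}$ exactly when $K\le\ell+1$. Some arm is optimal with positive probability, so Proposition 6 gives both claims. ∎

## Appendix C. Proofs for localization and regret

**Lemma 13 (Inversion on a subspace).** *Let $V\succ0$. Let $G\succeq0$ have range $L$, with $x^\top Gx\ge\kappa\|x\|^2$ on $L$ for some $\kappa>0$. Then, for $x\in L$,*

$$
\|(V+G)^{-1}x\|\le\big(1+\|V^{-1}\|\|V\|\big)\|x\|/\kappa.
$$

*Proof.* Write $x=Gy$ with $\|y\|\le\|x\|/\kappa$, and use $(V+G)^{-1}G=I_d-(V+G)^{-1}V$. ∎

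### C.1 Proof of Proposition 8

Condition on $V_0$. Let $\rho$ be the radius of $O$, and set

$$
C=1+\max_a\|V_{a,0}^{-1}\|\,(1+\|V_{a,0}\|).
$$

Choose $\kappa\in(0,1]$ such that $\mathbb E[XX^\top\mathbf 1\{X\in P_a\}]\succeq2\kappa I_d$ on $L_a$ for every $a$. For an integer $k$, consider the following events, each required for all arms:

- $E_0$: $\|\hat\beta_{a,0}-\theta_a\|<\rho/(2C)$.
- $E_1$: $|\varepsilon_s|\le\kappa\rho/(4Ck^2)$ for all $s\le k$.
- $E_2$: $\sum_{s\le k}\|X_s\|\le k^2$, and $\sum_{s\le t}X_sX_s^\top\mathbf 1\{X_s\in P_a\}\succeq\kappa tI_d$ on $L_a$ for all $t>k$.
- $E_3$: $\|S_{a,t}-S_{a,k}\|\le\kappa\rho t/(4C)$ for all $t>k$.

The event $E_0\cap E_1$ has positive probability and is independent of $E_2$. The strong law gives $\mathbb P(E_2)\to1$ as $k\to\infty$. After time $k$, the increments of $S_{a,t}$ are martingale differences with conditional second moment at most $\sigma^2\mathbb E\|X\|^2$. The Hájek–Rényi inequality for martingales gives

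$$
\mathbb P(E_3^c\mid E_0\cap E_1)\le K\Big(\frac{4C}{\kappa\rho}\Big)^2\sigma^2\,\mathbb E\|X\|^2\sum_{t>k}t^{-2}.
$$

For large $k$, all four events thus occur together with positive probability.

On their intersection we prove $\hat\beta_t\in O$ by induction. The case $t=0$ follows from $E_0$. Suppose that the claim holds before time $t$. By (3), every pull of $a$ through time $t$ lies in $L_a$, and every context in $P_a$ is assigned to $a$. Since $\theta$ is self-confirming, $Y_s=\theta_{A_s}^\top X_s+\varepsilon_s$ for $s\le t$. Therefore

$$
\hat\beta_{a,t}-\theta_a=V_{a,t}^{-1}V_{a,0}(\hat\beta_{a,0}-\theta_a)+V_{a,t}^{-1}S_{a,t}.
$$

The first term has norm less than $\rho/2$. For $t\le k$, the second has norm at most $C\|S_{a,t}\|\le\rho/4$. For $t>k$, we have $S_{a,t}\in L_a$ and $\|S_{a,t}\|\le\kappa\rho t/(2C)$, so Lemma 13 bounds it by $\rho/2$. This completes the induction.

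On the same event, $\beta_{A_t}^\top X_t=\theta_{A_t}^\top X_t\le m_\theta(X_t)$ for every $t$. The strong law gives $\liminf_nR_n/n\ge\Delta(\theta)$. ∎

### C.2 Proof of Proposition 9

Countably many of the balls in Lemma 1 cover all regular configurations. Fix one such ball $O$, with its $L_a$ and $P_a$. By Theorem 4, it suffices to work on the event that $\hat\beta_\infty$ is self-confirming and lies in $O$. Then $\hat\beta_t\in O$ from some finite time $\tau$ onward.

**Step 1: Average regret.** By (3), outside a fixed $\mu$-null set,

$$
m_{\hat\beta_\infty}(x)=m_O(x):=\max\{\beta_a^\top x:x\in L_a\}.
$$

The function $m_O$ is deterministic. For $t>\tau$ we have $X_t\in L_{A_t}$, so the greedy rule gives

$$
0\le m_O(X_t)-\beta_{A_t}^\top X_t\le2\|X_t\|\max_a\|\hat\beta_{a,t-1}-\hat\beta_{a,\infty}\|.
$$

The strong law yields $R_n/n\to\mathbb E(m_\beta-m_O)=\Delta(\hat\beta_\infty)$.

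**Step 2: Estimation on the spans.** Each coordinate of $S_{a,t}$ has the form $\sum_{s\le t}w_s\varepsilon_s$, where $w_s$ is known before $\varepsilon_s$ is drawn and $\sum_{s\le t}w_s^2=O(t)$ almost surely. Apply Ville's inequality at level $j^2$ to the martingales

$$
\exp\Big(\lambda\sum_{s\le t}w_s\varepsilon_s-\frac{\lambda^2\sigma^2}{2}\sum_{s\le t}w_s^2\Big),\qquad\lambda=\pm\sqrt{2^{-j}\log j},\quad j\ge2.
$$

Using the $j$th bound for $2^{j-1}<t\le2^j$, Borel–Cantelli gives $\|S_{a,t}\|=O(\sqrt{t\log\log t})$ almost surely.

The matrix $V_{a,t}-V_{a,\tau}$ has range in $L_a$ and includes every context in $P_a$ after time $\tau$. By the strong law, it is at least $\kappa tI_d$ on $L_a$ for some $\kappa>0$ and all large $t$. Lemma 13 gives $\|V_{a,t}^{-1}x\|=O(\|x\|/t)$, uniformly over $x\in L_a$. Together with (7), this shows that for all large $t$,

$$
|(\hat\beta_{a,t-1}-\beta_a)^\top x|\le\delta_t\|x\|\quad\text{for }x\in L_a,\qquad\delta_t=\frac{\log\log t}{\sqrt t}. \tag{10}
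$$

**Step 3: Summing the regret.** If $\Delta(\hat\beta_\infty)=0$, then $m_O=m_\beta$ almost everywhere. Almost surely, every $X_t$ therefore has an optimal arm $a$ with $X_t\in L_a$. Apply (10) to this arm and to $A_t$. For large $t$, the regret in round $t$ is at most $2\delta_t\|X_t\|$, and hence at most

$$
\bar r_t=2\delta_t\|X_t\|\sum_{a\ne c}\mathbf 1\big\{|(\beta_a-\beta_c)^\top X_t|\le2\delta_t\|X_t\|\big\}.
$$

This bound depends only on $\beta$ and $X_t$. Integrate $\beta$ against the standard Gaussian law, independently of the contexts. Each indicator has conditional probability at most $2\delta_t$ given $X_t$, so $\mathbb E\bar r_t\le4K^2\delta_t^2\,\mathbb E\|X\|$. Thus

$$
\mathbb E\sum_{t\ge16}\frac{\bar r_t}{\log t\,(\log\log t)^4}
\le4K^2\,\mathbb E\|X\|\sum_{t\ge16}\frac1{t\log t\,(\log\log t)^2}<\infty.
$$

For almost every $\beta$, the series on the left converges almost surely. Kronecker's lemma gives (6). ∎

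### C.3 Proof of Theorem 10

For almost every $\beta$ without a decoy, Theorem 4 forces $\Delta(\hat\beta_\infty)=0$, and Proposition 9 gives (6). The ratios $R_n/n$ are bounded by a constant times $n^{-1}\sum_{t\le n}\|X_t\|$. They are therefore uniformly integrable, and $\mathbb ER_n=o(n)$. If $\beta$ has a decoy, Proposition 8 and Fatou's lemma give the rest of (a).

Under (5), the configurations with a deficient span form a null set. By Theorem 4, the limit almost surely avoids this set for almost every $\beta$. A self-confirming configuration with full spans equals $\beta$, so $\hat\beta_\infty=\beta$, and Proposition 9 gives (6). If (5) fails, apply Proposition 5 and part (a). ∎

### C.4 Proof of Proposition 11

Since the $\beta_a$ are not all equal and $\mathbb EXX^\top\succ0$, some arm, say arm 1, has

$$
\Delta_1:=\mathbb E\{m_\beta(X)-\beta_1^\top X\}>0.
$$

Condition on $V_0$. Put $\tilde V_t=V_{1,0}+\sum_{s\le t}X_sX_s^\top$ and

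$$
\Xi=\sup_{t\ge1}\ \|X_t\|\,\|\tilde V_{t-1}^{-1}\|\Big(\|V_{1,0}\|+\Big\|\sum_{s<t}X_s\varepsilon_s\Big\|\Big).
$$

Almost surely, the three factors are $O(t^{1/3})$, $O(t^{-1})$ and $O(t^{2/3})$. Hence $\Xi<\infty$, and we can choose $B$ with $\mathbb P(\Xi\le B)\ge3/4$. For all large $n$, with a threshold independent of $V_0$, the event

$$
\Xi\le B,\qquad\max_{t\le n}\|Z_t\|\le q_n,\qquad\sum_{t\le n}\{m_\beta(X_t)-\beta_1^\top X_t\}\ge n\Delta_1/2
$$

has probability at least $1/4$. It is independent of $\hat\beta_0$.

Now require $\|\hat\beta_{1,0}-\beta_1\|\le1$. For each $a\ne1$, require that $\hat\beta_{a,0}-\beta_1$ have intercept in $[-B-3,-B-2]$ and slope of norm at most $1/q_n$. These requirements confine $\hat\beta_0$ to a fixed compact set. By Assumption 3, they hold with probability at least $c(V_0)\,q_n^{-p(K-1)}$, where $0<c(V_0)\le1$.

Suppose that both events occur and that only arm 1 has been played before round $t\le n$. By (7), its prediction is at least $\beta_1^\top X_t-B$. Every other prediction is at most $\beta_1^\top X_t-B-1$, so arm 1 is played again. It is therefore played in all $n$ rounds, and $R_n\ge n\Delta_1/2$. Averaging over $V_0$ completes the proof. ∎
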